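\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pistar}{\pi^{\star}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\rstar}{r^{\star}}
\newcommand{\thetastar}{\theta^{\star}}
\newcommand{\KL}[2]{D_{\mathsf{KL}}(#1\,\|\,#2)}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tdata}{T_{\mathrm{data}}}
\newcommand{\Tcomp}{T_{\mathrm{comp}}}
\newcommand{\Tprompt}{T_{\mathrm{prompt}}}
\newcommand{\Tspan}{T_{\mathrm{span}}}
\newcommand{\Texp}{T_{\mathrm{exp}}}
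\newcommand{\estat}{\veps_{\mathrm{stat}}}
\newcommand{\Sspan}{\Sigma_{\mathrm{span}}}
\newcommand{\alg}{\texttt{SpannerSampling}}
\newcommand{\sampler}{\texttt{SoftmaxSampler}}

\title{Is Truncation Necessary for Efficient Exploration?\\
A Short Analysis of SpannerSampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main algorithmic theorem of Foster, Mhammedi, and Rohatgi (2025) says that, when aligning a linear softmax policy, poor coverage by the base model can be paid for with computation instead of reward data. Its proof develops a theory of truncated softmax policies. We prove the theorem, for the same algorithm and under the same assumptions, by a short coupling argument:
\begin{enumerate}
\item \emph{Virtual rewards.} In the analysis, we replace the estimated reward by the true reward wherever the estimate is uncertain. A sampler that draws few responses rarely notices the change, and the spanner phase already controls how often it does.
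\item \emph{Better oracle efficiency.} The bound on the number of samples from the base model improves from quadratic to linear in the reward query budget, and fewer prompts are needed.
\item \emph{Truncation is optional.} The guarantee still holds if the truncation step is deleted.
\end{enumerate}
\end{abstract}

\section{Introduction}

Reinforcement learning with a language model consumes two resources: reward labels and samples from the model. When good responses are rare, a learner must draw many samples before seeing one, but it need not label them all. \citet{foster2025} made this precise for linear softmax policies. Their main algorithm, \alg{}, makes a number of reward queries that is independent of how well the base model covers the optimal policy, and draws a number of samples proportional to the coverage coefficient (their Theorem~3.1).

\paragraph{The role of truncation.}
\alg{} fits a reward model and applies rejection sampling to the induced softmax policy. The fitted reward can be very wrong on some responses, so this policy may be poorly covered even when the optimal policy is well covered. The algorithm therefore truncates the fitted reward on uncertain responses, and the original proof studies the resulting policies. Their coverage is controlled only outside exceptional sets of prompts and responses, and these sets must be carried through the regret decomposition and the analysis of the sampler. We ask:
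\begin{center}
\emph{Does the analysis need to understand the softmax policy of the fitted reward at all?}
\end{center}
We show that it does not. It suffices that the sampler inspects only a bounded number of responses.

\subsection{Background: Online Alignment with a Sampling Oracle}

We work in the setting of \citet{foster2025}. Prompts $x\in\mathcal X$ are drawn i.i.d.\ from $\rho$, and a policy assigns to each prompt a distribution over responses $y\in\mathcal Y$. The learner has two oracles.
\begin{itemize}
\item Given $x$, the \emph{weak sampling oracle} returns a response $y\sim\piref(\cdot\mid x)$ from the base policy, together with its feature vector $\phi(x,y)\in\mathbb R^d$.
\item Given $(x,y)$, the \emph{reward oracle} returns a reward in $[0,R]$ whose mean, given the past, is $\rstar(x,y)$.
\end{itemize}
The numbers of calls to these oracles are $\Tcomp$ and $\Tdata$, respectively. For a fixed $\beta>0$, the objective is
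\[
J_\beta(\pi)=\E_{x\sim\rho}\big[\E_{y\sim\pi(\cdot\mid x)}[\rstar(x,y)]-\beta\KL{\pi(\cdot\mid x)}{\piref(\cdot\mid x)}\big].
\]
Responses outside the support of $\piref(\cdot\mid x)$ never arise, and we ignore them. Define $\pistar(y\mid x)\propto\piref(y\mid x)e^{\rstar(x,y)/\beta}$. Since $\rstar-\beta\log(\pistar/\piref)$ depends only on $x$,
\begin{equation}\label{eq:regret}
J_\beta(\pistar)-J_\beta(\pi)=\beta\,\E_{x\sim\rho}\big[\KL{\pi(\cdot\mid x)}{\pistar(\cdot\mid x)}\big],
\end{equation}
so $\pistar$ is optimal. Its \emph{coverage coefficient} is $C=\sup_{x,y}\pistar(y\mid x)/\piref(y\mid x)$. Because $\rstar\in[0,R]$,
\begin{equation}\label{eq:ratio}
e^{-R/\beta}\le\pistar/\piref\le C\le e^{R/\beta}.
\end{equation}

\begin{assumption}[Linear softmax realizability]\label{ass:main}
The learner knows a convex set $\Theta\subset\mathbb R^d$ of vectors of norm at most $B$, and $\pistar(y\mid x)\propto\piref(y\mid x)e^{\langle\thetastar,\phi(x,y)\rangle/\beta}$ for some $\thetastar\in\Theta$. The features satisfy $\|\phi(x,y)\|\le1$, and $\beta\le R\le B$.
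\end{assumption}

Write $\varphi(x,y,y')=\phi(x,y)-\phi(x,y')$. Comparing the two expressions for $\pistar$ gives
\begin{equation}\label{eq:linear}
\rstar(x,y)-\rstar(x,y')=\langle\thetastar,\varphi(x,y,y')\rangle.
\end{equation}
We consider accuracies $\veps\le R$, since $\piref$ itself is $\veps$-optimal otherwise.

\subsection{Contributions}

\paragraph{A proof by coupling (Lemma~\ref{lem:virtual}).}
One lemma bounds the regret of the sampler's actual output distribution. With standard facts about least squares, it yields the theorem by summing over rounds. We need neither the regret decompositions and density ratio bound for truncated policies (Lemmas F.5--F.7 of \citealp{foster2025}), nor the two-level concentration argument for the spanner (Lemma~F.9), nor the sets of good prompts and responses (Lemmas F.10--F.11). No lemma of that paper is invoked.

\paragraph{Improved guarantees (Theorem~\ref{thm:main}).}
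The proof lowers the sampling cost from $\Ot(CR^2/\beta^2)\cdot\Tdata^2$ to $\Ot(CR/\beta)\cdot\Tdata$, with the same bound on $\Tdata$. \citet[Section~3.2]{foster2025} ask whether such an improvement is possible. The proof also applies to the algorithm without truncation (Remark~\ref{rem:truncation}). Their lower bounds and multi-turn guarantee are separate results, which we do not revisit.

\subsection{Notation}

Our $R$, $C$, and $T$ are written $R_{\max}$, $C_{\mathrm{cov}}(\pistar_\beta)$, and $\Texp$ by \citet{foster2025}. We write $\|z\|_V^2=z^\top Vz$, and $\Ot(\cdot)$ hides factors polylogarithmic in $d$, $B/\beta$, $B/\veps$, and $\log(2/\delta)$. It hides no dependence on $C$.

\section{Efficient Online Alignment via Virtual Rewards}\label{sec:main}

We recall the algorithm, state its guarantee, and then present the lemma behind the proof.

\subsection{Algorithm: \alg{}}

Algorithms~\ref{alg:main} and~\ref{alg:sampler} are those of \citet{foster2025}, with rounds numbered consecutively across the two phases. Round $t$ receives a prompt $x_t$ and queries rewards $r_t,r_t'$ for at most one pair of responses $(y_t,y_t')$. Set $z_t=\varphi(x_t,y_t,y_t')$ if a pair is queried, and set $z_t=0$ and $r_t=r_t'=0$ otherwise. Define
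\[
\lambda=(R/B)^2,\qquad V_t=\lambda I+\sum_{s<t}z_sz_s^\top .
\]
The algorithm uses a sufficiently large absolute constant $c$. Any $c\ge6$ will do.

\begin{algorithm}[ht]
\caption{\alg{} \citep{foster2025}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{input:} Integers $\Tprompt$, $\Tspan$, $T$, and failure probability $\delta$.
\State Set $L=\log(BT/(R\delta))$, $\estat=c\sqrt{dR^2L}$, and $\nu=\beta/\estat$.
\For{$t=1,\dots,\Tprompt$} \Comment{Spanner phase}
\State Draw $x_t\sim\rho$, then up to $\Tspan$ pairs $(y,y')$ of independent responses from $\piref(\cdot\mid x_t)$.
\State Query the first pair with $\|\varphi(x_t,y,y')\|_{V_t^{-1}}>\nu$, if there is one.
\EndFor
\State Set $\Sspan=V_{\Tprompt+1}$.
\For{$t=\Tprompt+1,\dots,\Tprompt+T$} \Comment{Exploration phase}
\State Compute $\theta_t\in\arg\min_{\theta\in\Theta}\sum_{s<t}(\langle\theta,z_s\rangle-(r_s-r_s'))^2$.
\State Define $f_t(x,y,y')=\langle\theta_t,\varphi(x,y,y')\rangle\cdot\mathbb I\{\|\varphi(x,y,y')\|_{\Sspan^{-1}}\le\nu\}$.
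\State Draw $x_t\sim\rho$, $y_t'\sim\piref(\cdot\mid x_t)$, and $y_t\sim\sampler(f_t(x_t,\cdot,y_t');x_t)$.
\State Query $(y_t,y_t')$. Let $\pihat_t(\cdot\mid x)$ be the law of $y_t$ given the earlier rounds and $x_t=x$.
\EndFor
\State \Return $\pihat$, chosen uniformly from the $T$ policies $\pihat_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\sampler(f;x)$, with the parameters used by Algorithm~\ref{alg:main}}\label{alg:sampler}
\begin{algorithmic}[1]
\State Set $M=8e^2C$ and $N=\lceil4M\log(4T)\rceil$.
\State Draw $y_1,\dots,y_N\sim\piref(\cdot\mid x)$ and set $\widehat Z=\frac1N\sum_{i=1}^Ne^{f(y_i)/\beta}$.
\For{$N$ trials}
\State Draw a fresh $y\sim\piref(\cdot\mid x)$ and \Return it with probability $\min\{1,e^{f(y)/\beta}/(M\widehat Z)\}$.
\EndFor
\State \Return a fresh $y\sim\piref(\cdot\mid x)$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee for \alg{}}

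\begin{theorem}[Guarantee for \alg{}]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\veps\in(0,R]$ and $\delta\in(0,1)$. With $\Tprompt$, $\Tspan$, and $T$ chosen as in Appendix~\ref{app:regression}, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
\E_{\pihat}\big[J_\beta(\pistar)-J_\beta(\pihat)\big]\le\veps,
\]
where the expectation is over the final uniform choice. On every run,
\[
\Tdata=\Ot\Big(\frac{R^2}{\beta}\Big)\cdot\frac{d^2\log^2(2/\delta)}{\min\{\veps,\beta\}}
\qquad\text{and}\qquad
\Tcomp=\Ot\Big(C\cdot\frac{R^3}{\beta^2}\Big)\cdot\frac{d^2\log^2(2/\delta)}{\veps}.
\]
In addition, (1) sampling from $\pihat(\cdot\mid x)$ takes $\Ot(C)$ weak oracle queries for every $x$, and (2) the number of prompts is $\Ot(R^3/\beta^2)\cdot d^2\log^2(2/\delta)/\veps$.
\end{theorem}

This implies Theorem~3.1 of \citet{foster2025}. The accuracy, the bound on $\Tdata$, and item~(1) are the same as theirs. The bound on $\Tcomp$ is at most $\Ot(CR/\beta)$ times the bound on $\Tdata$, and item~(2) saves a factor of $R/\beta\ge1$.

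\paragraph{Analysis techniques.}
Define
\[
m=2N+1\qquad\text{and}\qquad\Lambda=\lceil6+R/\beta+\log m\rceil .
\]
One call to \sampler{} draws at most $m$ responses. The next lemma allows its input $f$ to be arbitrary on a set $U$, and charges only for the probability of drawing from $U$.

\begin{lemma}[Regret of the sampler]\label{lem:virtual}
Fix a prompt and omit it from the notation. Let $U\subseteq\mathcal Y$, $h:\mathcal Y\to[-1,1]$, and $b\in\mathbb R$. Suppose that $f:\mathcal Y\to\mathbb R$ agrees outside $U$ with the \emph{virtual reward} $g=\rstar+\beta h+b$. Then the output distribution $p$ of $\sampler(f)$ satisfies
\[
\KL{p}{\pistar}\le\E_{p}[h^2]+\Lambda\big(1-(1-\piref(U))^m+T^{-2}\big).
\]
\end{lemma}

Up to a shift, $g$ is within $\beta$ of $\rstar$ \emph{everywhere}. Its softmax policy therefore has coverage at most $e^2C$, and rejection sampling works for it. The sampler cannot tell $f$ from $g$ unless it draws a response in $U$.

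In the application, $U$ is the set of uncertain responses, and $\beta h$ is the estimation error outside $U$ and zero on $U$. The first term is then an on-policy squared error. With $\Tspan=m$, the probability of hitting $U$ is, on average, at most the probability that a spanner round makes a query. A single elliptic potential, run over both phases, bounds the two terms together.

\begin{remark}[Truncation is optional]\label{rem:truncation}
The proof never uses the values of $f_t$ on uncertain pairs. Theorem~\ref{thm:main} therefore also holds with the indicator deleted from $f_t$. The response $y'$ then cancels from the acceptance probability, and $\pihat_t$ is just \sampler{} applied to $\langle\theta_t,\phi(x,\cdot)\rangle$. This is consistent with the hardness of proper exploration \citep[Theorem~4.1]{foster2025}: the spanner phase is still selective, and a sampler limited to $m$ draws need not be close to the exact softmax policy of $\theta_t$.
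\end{remark}

\section{Discussion}

The bounded sampling budget is enough to protect the learner from an inaccurate reward model, because an error matters only if the sampler sees it. Two questions remain.

\paragraph{Nonlinear policies.}
Lemma~\ref{lem:virtual} makes no use of linearity, which serves only to identify the uncertain responses and to bound their cumulative uncertainty. For which richer classes can these two tasks be done efficiently?

\paragraph{Optimal oracle efficiency.}
Our bound spends $\Ot(CR/\beta)$ samples per exploration round. The factor $R/\beta$ comes from converting total variation to KL divergence. We do not know whether it is necessary for this algorithm.

\appendix

\section{Additional Related Work}

\paragraph{The original analysis.}
The closest work is \citet{foster2025}, which contains the only earlier proof of the theorem that we know. Besides the algorithm, we take four ideas from it: the use of least squares with an elliptic potential, the monotonicity of uncertainty during the spanner phase, the second-order bound on the exponential that gives the fast rate, and the bound on a sampler's density ratio by its number of draws. The new steps are the comparison with a virtual reward and the charging of coupling failures to spanner rounds.

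\paragraph{Virtual algorithms.}
Comparing a learner with an idealized process that agrees with it until something unknown is encountered is a classical idea in reinforcement learning \citep{kearns2002}. Our virtual reward is modeled on the \emph{virtual policy iteration} of \citet{yin2022}, who couple a core-set planner with one whose value estimates are uniformly accurate. We apply this idea inside a single call to a rejection sampler.

\paragraph{Fast rates and coverage.}
\citet{zhao2025} obtain fast KL-regularized rates through optimism, and \citet{wang2026} study greedy sampling. Both sample directly from the softmax policy of an estimated reward, which the weak oracle does not provide. The guarantees of \citet{kim2026} for linear softmax policies use either a batch size governed by coverage or a precomputed design. Those of \citet{huang2026} allow the number of labeled samples to depend on coverage.

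\paragraph{Approximate rejection sampling.}
\citet{block2023} study rejection sampling with a limited budget, and \citet{huang2025} study inference-time alignment with a given imperfect reward model. Our passage from total variation to KL divergence is a standard reverse Pinsker inequality \citep[see][]{sason2016}, and we prove the form we use.

\section{Technical Tools}

Apart from Hoeffding's lemma, we quote two concentration inequalities.

\begin{lemma}[Chernoff bound; {\citealp[Theorem~1.1]{dubhashi2009}}]\label{lem:chernoff}
If $S$ is a sum of independent $[0,1]$-valued random variables and $\mu=\E S$, then $\mathbb P(S\notin[\mu/2,2\mu])\le2e^{-\mu/8}$.
\end{lemma}

\begin{lemma}[Self-normalized bound; {\citealp[Theorem~1]{abbasi2011}}]\label{lem:selfnorm}
Let $(\mathcal G_t)$ be a filtration. Let $z_t\in\mathbb R^d$ be $\mathcal G_{t-1}$-measurable, and let $\xi_t$ be $\mathcal G_t$-measurable with $\E[e^{a\xi_t}\mid\mathcal G_{t-1}]\le e^{a^2R^2/2}$ for all $a\in\mathbb R$. For $\lambda>0$, put $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$ and $S_t=\sum_{s<t}\xi_sz_s$. With probability at least $1-\delta'$, for all $t$,
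\[
\|S_t\|_{V_t^{-1}}^2\le R^2\big(\log(\det V_t/\lambda^d)+2\log(1/\delta')\big).
\]
\end{lemma}

\section{Proofs from Section~\ref{sec:main}}

Appendix~\ref{app:virtual} proves Lemma~\ref{lem:virtual}. Appendix~\ref{app:regression} fixes the parameters and records the usual least squares estimates. Appendix~\ref{app:main} combines them.

\subsection{Proof of Lemma~\ref{lem:virtual} (Regret of the Sampler)}\label{app:virtual}

\begin{proof}
Let $q=\pistar e^{h}/\E_{\pistar}[e^h]$, so that $q\propto\piref\,e^{g/\beta}$. Since $|h|\le1$, Eq.~\eqref{eq:ratio} shows that $w=q/\piref$ satisfies
\begin{equation}\label{eq:w}
e^{-2-R/\beta}\le w\le e^2C=M/8 .
\end{equation}

\emph{The virtual run.}
Run the sampler on $g$. It accepts a proposal $y$ with probability $\min\{1,w(y)/(M\bar w)\}$, where $\bar w=\frac1N\sum_{i=1}^Nw(y_i)$ has mean one. Lemma~\ref{lem:chernoff}, applied to the variables $8w(y_i)/M$, gives $\bar w\in[1/2,2]$ except with probability $2e^{-N/M}$. Given such a $\bar w$, the minimum is attained by its second argument. Each trial thus accepts with probability $1/(M\bar w)\ge1/(2M)$, and an accepted response has law $q$. The output of this run is therefore within total variation distance
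\[
2e^{-N/M}+e^{-N/(2M)}\le3(4T)^{-2}\le T^{-2}
\]
of $q$.

\emph{The coupling.}
Draw $m$ independent responses from $\piref$, and uniform variables for the acceptance tests, in advance. Use them to run the sampler on both $f$ and $g$. The runs are identical if none of the responses lies in $U$. Hence the total variation distance $\eta$ between $p$ and $q$ satisfies
\begin{equation}\label{eq:tv}
\eta\le1-(1-\piref(U))^m+T^{-2}.
\end{equation}

\emph{The KL divergence.}
The output is one of the $m$ responses, so $p\le m\,\piref$ by a union bound. By Eq.~\eqref{eq:w}, $p/q\le W:=me^{2+R/\beta}$. For $1\le u\le W$ we have
\[
u\log u=(u-1)\log u+\log u\le(1+\log W)(u-1),
\]
while $u\log u\le0$ for $0\le u\le1$. Taking $u=p/q$ and using $\E_q[(p/q-1)_+]=\eta$ gives
\[
\KL{p}{q}\le(3+R/\beta+\log m)\,\eta .
\]
Next, $\log(q/\pistar)=h+\log\E_q[e^{-h}]\le h+\E_q[e^{-h}]-1$. Since $0\le e^{-h}\le3$, and $e^{-h}\le1-h+h^2$ for $|h|\le1$,
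\[
\E_p[\log(q/\pistar)]\le\E_p[h+e^{-h}-1]+3\eta\le\E_p[h^2]+3\eta .
\]
Adding the last two displays gives $\KL{p}{\pistar}\le\E_p[h^2]+\Lambda\eta$. Now apply Eq.~\eqref{eq:tv}.
\end{proof}

\subsection{Parameter Choices and Guarantees for Least Squares}\label{app:regression}

Put $K=8dL/\nu^2=8c^2d^2R^2L^2/\beta^2$, which depends on $T$ only through $L=\log(BT/(R\delta))$. Let $T$ be the least integer with $T\ge3$ and $T\ge4\beta K/\veps$, and set
\[
\Tspan=m,\qquad\Tprompt=\Lambda T .
\]
Then $T=\Ot(d^2R^2\log^2(2/\delta)/(\beta\veps))$. We also have $L\ge\max\{1,\log(2/\delta),\log T\}$, $\nu\le1$, and $K\ge2L$. From $m\le e^7C\log(4T)$, $\log C\le R/\beta$, and $\veps\le R$, we get
\begin{equation}\label{eq:Lambda}
\Lambda\le14+2R/\beta+\log\log(4T)\le17RL/\beta\le T .
\end{equation}
The total number of rounds is therefore $n=(\Lambda+1)T\le2T^2$. As $\|z_t\|\le2$,
\begin{equation}\label{eq:det}
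\log(\det V_{n+1}/\lambda^d)\le d\log(1+8T^2B^2/R^2)\le4dL .
\end{equation}
Let $\E_t$ denote expectation given the rounds before $t$. In both phases, define the \emph{uncertainty} of round $t$ as
\[
\ell_t=\min\big\{1,\ \|z_t\|_{V_t^{-1}}^2/\nu^2\big\}.
\]

\begin{lemma}\label{lem:regression}
On every run, $\sum_{t\le n}\ell_t\le K$. With probability at least $1-\delta$, we also have $\sum_{t\le n}\E_t[\ell_t]\le3K$, and $\|\theta_t-\thetastar\|_{V_t}\le\estat$ in every exploration round $t$.
\end{lemma}

\begin{proof}
Since $\nu\le1$ and $\min\{1,a\}\le2\log(1+a)$ for $a\ge0$,
\[
\nu^2\ell_t\le2\log\big(1+\|z_t\|^2_{V_t^{-1}}\big)=2\log(\det V_{t+1}/\det V_t).
\]
Summing and using Eq.~\eqref{eq:det} proves the first claim.

For $a\in[0,1]$ we have $e^{-a}\le1-a/2$, so $\E_t[e^{-\ell_t}]\le e^{-\E_t[\ell_t]/2}$. Hence $\exp(\sum_{t\le n}(\E_t[\ell_t]/2-\ell_t))$ has mean at most one. By Markov's inequality, $\sum_{t\le n}\E_t[\ell_t]\le2K+2\log(2/\delta)\le3K$ with probability at least $1-\delta/2$.

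Let $\xi_t=r_t-r_t'-\langle\thetastar,z_t\rangle$. Given the earlier rounds and the prompt and responses of round $t$, this variable has mean zero by Eq.~\eqref{eq:linear} and lies in an interval of length $2R$. By Hoeffding's lemma it meets the hypothesis of Lemma~\ref{lem:selfnorm}. With Eq.~\eqref{eq:det}, we get $\|S_t\|^2_{V_t^{-1}}\le6dR^2L$ for all $t\le n$, with probability at least $1-\delta/2$. Put $\Delta=\theta_t-\thetastar$. The squared loss of $\theta_t$ is at most that of $\thetastar$, which means $\sum_{s<t}\langle\Delta,z_s\rangle^2\le2\langle\Delta,S_t\rangle$. Adding $\lambda\|\Delta\|^2\le4R^2$ gives
\[
\|\Delta\|_{V_t}^2\le2\langle\Delta,S_t\rangle+4R^2\le\tfrac12\|\Delta\|_{V_t}^2+2\|S_t\|_{V_t^{-1}}^2+4R^2 .
\]
Thus $\|\Delta\|_{V_t}^2\le32dR^2L\le\estat^2$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Guarantee for \alg{})}\label{app:main}

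\begin{proof}
\emph{Spanner rounds.}
For a positive definite matrix $V$, define
\[
\gamma_V(x)=\mathbb P_{y,y'\sim\piref(\cdot\mid x)}\big(\|\varphi(x,y,y')\|_{V^{-1}}>\nu\big),
\qquad
\alpha(V)=\E_{x\sim\rho}\big[1-(1-\gamma_V(x))^m\big].
\]
A spanner round has $\ell_t=1$ if it queries a pair and $\ell_t=0$ otherwise. Since $\Tspan=m$ and $V_t\preceq\Sspan$,
\begin{equation}\label{eq:spanner}
\E_t[\ell_t]=\alpha(V_t)\ge\alpha(\Sspan)\qquad\text{for all }t\le\Tprompt .
\end{equation}

\emph{Exploration rounds.}
Suppose the event of Lemma~\ref{lem:regression} holds, and consider a round $t>\Tprompt$. For fixed $x$ and $y'$, set
\[
U=\big\{y:\|\varphi(x,y,y')\|_{\Sspan^{-1}}>\nu\big\},
\qquad
h(y)=\beta^{-1}\langle\theta_t-\thetastar,\varphi(x,y,y')\rangle\cdot\mathbb I\{y\notin U\}.
\]
By Cauchy--Schwarz, $|h(y)|\le\|\varphi(x,y,y')\|_{V_t^{-1}}/\nu$. For $y\notin U$ this bound is at most one, because $V_t\succeq\Sspan$. On $U$ we have $h=0$. So for all $y$,
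\begin{equation}\label{eq:h}
h(y)^2\le\min\big\{1,\ \|\varphi(x,y,y')\|^2_{V_t^{-1}}/\nu^2\big\}.
\end{equation}
By Eq.~\eqref{eq:linear}, $f_t(x,\cdot,y')$ agrees outside $U$ with $\rstar(x,\cdot)+\beta h-\rstar(x,y')$. Hence Lemma~\ref{lem:virtual} applies to the output distribution $p_{x,y'}$ of $\sampler(f_t(x,\cdot,y');x)$. Average its conclusion over $x\sim\rho$ and $y'\sim\piref(\cdot\mid x)$, and note the following.
\begin{itemize}
\item We have $\pihat_t(\cdot\mid x)=\E_{y'}[p_{x,y'}]$. By convexity of KL divergence and Eq.~\eqref{eq:regret}, the left side averages to at least $(J_\beta(\pistar)-J_\beta(\pihat_t))/\beta$.
\item With $y\sim p_{x,y'}$, the triple $(x,y,y')$ has the law of $(x_t,y_t,y_t')$ given the earlier rounds. By Eq.~\eqref{eq:h}, $\E_{p_{x,y'}}[h^2]$ averages to at most $\E_t[\ell_t]$.
\item We have $\E_{y'}[\piref(U\mid x)]=\gamma_{\Sspan}(x)$. By concavity of $a\mapsto1-(1-a)^m$ on $[0,1]$, the probability of hitting $U$ averages to at most $\alpha(\Sspan)$.
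\end{itemize}
It follows that
\[
J_\beta(\pistar)-J_\beta(\pihat_t)\le\beta\big(\E_t[\ell_t]+\Lambda\,\alpha(\Sspan)+\Lambda T^{-2}\big).
\]

\emph{Summing over rounds.}
Over the $T$ exploration rounds, the middle terms total $\Lambda T\alpha(\Sspan)=\Tprompt\,\alpha(\Sspan)$. By Eq.~\eqref{eq:spanner}, this is at most $\sum_{t\le\Tprompt}\E_t[\ell_t]$. The last terms total $\Lambda/T\le1$. Therefore
\[
\frac1T\sum_{t>\Tprompt}\big(J_\beta(\pistar)-J_\beta(\pihat_t)\big)
\le\frac\beta T\Big(\sum_{t\le n}\E_t[\ell_t]+1\Big)\le\frac{4\beta K}{T}\le\veps .
\]

\emph{Counting queries.}
On every run, at most $\sum_{t\le n}\ell_t\le K$ spanner rounds query a pair, so $\Tdata\le2(K+T)$. There are $(\Lambda+1)T$ rounds, each using one prompt and at most $2m$ samples, so $\Tcomp\le2m(\Lambda+1)T$. A draw from $\pihat(\cdot\mid x)$ uses at most $m+1$ samples. The stated bounds follow from
\[
K=\Ot\Big(\frac{d^2R^2\log^2(2/\delta)}{\beta^2}\Big),\quad
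T=\Ot\Big(\frac{d^2R^2\log^2(2/\delta)}{\beta\veps}\Big),\quad
m=\Ot(C),\quad
\Lambda=\Ot\Big(\frac R\beta\Big),
\]
where the last estimate is the first inequality in Eq.~\eqref{eq:Lambda}.
\end{proof}

\end{document}
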